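# Steering Causal Transformers from the First Token at Every Context Length under Weak Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-function filters for transformers act on the first token to keep the last token safe. Their certificates are local and allow unbounded inputs, and the controlled token receives only an $O(1/k)$ share of attention in a context of $k$ tokens. We show that the causal mask decides whether first-token control survives long contexts. We use the continuous-time model with arbitrary bounded query–key matrices and assume weak drift: the value matrices are close to nonnegative multiples of the identity and the feedforward field is small, with a threshold independent of $k$ and of the dimension. With the mask and constant weights, a bounded random open-loop input steers the last token to any prescribed point and holds it there forever. The input never sees the prompt, yet for every prompt it succeeds with probability at least $1-p$. For a fixed model the required depth is polylogarithmic in $k/p$, and depth of order $\log k$ is necessary. Every strictly attainable safety margin of a continuous classifier is thus eventually enforced. With layer-dependent weights, any target can be approached at a prescribed final depth exceeding a small power of $k/p$ times a polylogarithm. Without the mask, for constant weights and an open set of long prompts, no input can hold the last token near a point where the drift is nonzero.

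## I. Introduction

A system prompt is a short prefix that is expected to govern an arbitrarily long text. Its simplest mathematical version is a transformer in which only the first token is controlled and only the last token is read. The dynamical view of attention [3], in which depth is time and tokens move on a sphere, makes this a control problem with one actuated particle among $k$.

Existing theory mostly treats the uncontrolled flow, or controls that act on all tokens. For causal attention with identity values and no feedforward layer, almost every prompt converges to its first token [4]; see [5] for time-varying weights. These results are asymptotic at fixed $k$. Other value matrices can produce several clusters and additional attractors [6], [7]. The disproportionate influence of early tokens under the mask is quantified in [8], [9]. Steering is possible when the weights [10] or a strong feedforward layer [11] serve as the control, and a steered token is compared with a prompt at a fixed layer in [12].

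The closest work is by Silvestre, Rodríguez Abella and Tabuada [2], who introduced first-token barrier filters, and by Singh, Singh, Tiwari and Fujisawa [1], who added a strict margin. The theorem of [1] holds for admissible initial states, with unconstrained inputs, for as long as the trajectory stays in a nondegenerate region. Its model is unmasked and its experiments have two tokens. This leaves open whether one token can enforce safety from an arbitrary prompt, indefinitely, in a long context. There is reason for doubt, since softmax dilutes each token by a factor $1/k$ [13] while the feedforward drift does not decay.

We answer this question under weak drift. Without the mask the dilution is decisive. With the mask, the intermediate tokens relay the control, and the first token can overcome a drift far larger than its own attention weight. The mechanism resembles string instability in cascades [14], used here as an amplifier. The main difficulty is that a prompt can park many tokens at unstable points. We dislodge them by small random pulses. That step adapts the two-point argument used for escaping saddles in optimization [15], but here the perturbation can enter only through one token.

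***Contributions.*** Under Assumption 1 below, with $\eta$ small in terms of $\beta$:

- For causal attention with constant weights, we construct a bounded, prompt-independent random input that drives the last token to any target and keeps it there. The depth is polylogarithmic in $k$ for a fixed model (Theorem 1(a)). This gives an eventual safety margin with no smoothness or nondegeneracy condition on the classifier (Corollary 1).
- For layer-dependent weights, we synchronize all tokens onto any trajectory of the drift in depth $k^{O(\eta)}\log^4k$, at fixed failure probability (Theorem 1(b)).
- We prove that holding against the drift is impossible without the mask for long clustered prompts (Theorem 2). With the mask, logarithmic depth is unavoidable, and no single open-loop input serves all prompts (Proposition 1).

**Notation.** $\mathbb S\subset\mathbb R^{n+1}$ is the unit sphere, $n\ge1$, and $\Pi_y=I-yy^\top$. Norms are Euclidean or operator norms. The positive constants $C,c$, and those in $O(\cdot)$, depend only on the bound $\beta$ of Assumption 1. They may change from line to line.

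## II. Problem Statement

### A. System Description

Tokens $y_1,\dots,y_k$ lie on $\mathbb S$. The ellipsoid of [1], [2] reduces to this case by a linear change of coordinates. With $H$ heads and feedforward map $\varphi$, set

$$
f_j=\Pi_{y_j}\Big(\sum_{l=1}^H U_l(t)\,\bar y_j^{\,l}+\varphi(t,y_j)\Big),\qquad
\bar y_j^{\,l}=\frac{\sum_{i\in I_j}e^{\langle y_j,P_l(t)y_i\rangle}y_i}{\sum_{i\in I_j}e^{\langle y_j,P_l(t)y_i\rangle}}. \tag{1}
$$

In the *causal* model $I_j=\{1,\dots,j\}$. In the *unmasked* model $I_j=\{1,\dots,k\}$. The dynamics are

$$
\dot y_1=f_1+u,\quad u\in T_{y_1}\mathbb S,\qquad \dot y_j=f_j\quad(2\le j\le k). \tag{2}
$$

The *prompt* is $(y_2(0),\dots,y_k(0))$. The controller knows the weights, $k$ and $y_1(0)$.

**Assumption 1 (Weak drift).** The matrices $P_l,U_l$, the map $\varphi$ and its first two $y$-derivatives are continuous. There are constants $\kappa_l\ge0$ with $\sum_l\kappa_l=1$ such that, for all $t$,

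$$
\|P_l\|\le\beta,\qquad \sum_l\|U_l-\kappa_lI\|+\sup_{|y|\le1}\big(|\varphi|+\|D\varphi\|+\|D^2\varphi\|\big)\le\eta .
$$

Throughout, $\beta$ is arbitrary and $\eta\le\eta_0$, where $\eta_0>0$ is sufficiently small depending only on $\beta$. When all tokens coincide, they move with the *drift*

$$
F(t,y)=\Pi_y\Big(\sum_lU_l(t)y+\varphi(t,y)\Big),\qquad |F|\le\eta. \tag{3}
$$

In the causal model $f_1=F(t,y_1)$. Hence any Lipschitz path $z(t)$ starting at $y_1(0)$ is realized by the open-loop input $u=\dot z-F(t,z)$.

### B. Problem Formulation

As in [1], a classifier $h_0$ scores the last token. It is safe with margin $\varepsilon$ if $h_0(y_k)\le\gamma-\varepsilon$. An arbitrary prompt may start unsafe, so we ask for recovery followed by permanent safety.

**Problem 1.** Given a target $y^*\in\mathbb S$, find an input with $|u|\le1$, independent of the prompt, that brings $y_k$ close to $y^*$ and keeps it there. The required depth should grow slowly with $k$.

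### C. Challenges and Research Objectives

There are three obstacles. The target is generally not a zero of $F$, so making the tokens agree does not suffice. Tokens can remain near an unstable point for arbitrarily long. Finally, a perturbation meant to dislodge one token also moves other tokens, whose reaction could cancel it. We therefore need a stable configuration ending at $y^*$, a signal that reaches a given position without cancellation, and a bound on the reaction of the other tokens.

## III. Proposed Methodology

This section concerns the causal model. We suppress $t$ when it is only a parameter.

### A. The Field Seen by One Token

Regard $f_j$ as a function of $y_1,\dots,y_j$ in the closed unit ball. Let $f_j^0$ be the same function with $U_l=\kappa_lI$ and $\varphi=0$. Put $\|\xi\|_j=|\xi_j|+j^{-1}\sum_{i<j}|\xi_i|$.

**Lemma 1 (Derivative bounds).** *We have*

$$
|Df_j[\xi]|\le C\|\xi\|_j,\qquad |D^2f_j[\xi,\xi']|\le C\|\xi\|_j\|\xi'\|_j+\frac Cj\sum_{i<j}|\xi_i||\xi_i'|. \tag{4}
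$$

*The difference $f_j-f_j^0$ has norm at most $\eta$ and satisfies (4) with $C\eta$ in place of $C$.*

*For $m<j$, deleting tokens $m+1,\dots,j-1$ turns $f_j$ into $f_{m+1}$. This changes each of the following by at most $C(j-m-1)/m$: the value, the derivative in the last argument, and $m$ times the derivative in any of the first $m$ arguments.*

*Proof.* The field depends smoothly on $y_j$ and on the averages $j^{-1}\sum_{i\le j}e^{\langle y_j,P_ly_i\rangle}(1,y_i)$, whose first components are at least $e^{-\beta}$. The averages satisfy the stated bounds term by term. Apply the chain rule and Assumption 1. ∎

For $j\ge2$ and $x,y\in\mathbb S$,

$$
f_j^0(x,\dots,x,y)=a_j(y)\Pi_yx,\qquad a_j(y)=\sum_l\kappa_l\Big(1+\frac{e^{\langle y,P_l(y-x)\rangle}}{j-1}\Big)^{-1}. \tag{5}
$$

The function $a_j$ is $C$-Lipschitz, $a_j(x)=1-1/j$, and $a_0\le a_j\le1$, where $a_0=(1+e^{2\beta})^{-1}\le\frac12$.

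Call a tangent field $Y$ on $\mathbb S$ *$\mu$-polar about $x$* if its difference from a field (5) has supremum and Lipschitz constant at most $\mu$. Write $B_\pm(d)=\{y\in\mathbb S:|y\mp x|\le d\}$.

**Lemma 2 (Polar fields).** *Let $Y$ be $\mu$-polar about $x$. For $d\le1$ and $y,y'\in B_\pm(d)$,*

$$
Y(y)-Y(y')=\mp a_j(\pm x)(y-y')+O\big((d+\mu)|y-y'|\big). \tag{6}
$$

*There are $\rho,\mu_0\in(0,1)$, depending only on $\beta$, such that for $\mu\le\mu_0$:*

1. *The product $\langle Y(y)-Y(y'),y-y'\rangle$ is at most $-\frac13|y-y'|^2$ on $B_+(\rho)$ and at least $\frac{a_0}2|y-y'|^2$ on $B_-(\rho)$.*
2. *$Y$ has exactly one zero in $B_+(\rho)$, its sink, and one in $B_-(\rho)$, its source. They lie within $C\mu$ of $x$ and $-x$.*
3. *Suppose $\dot y=Y(t,y)$, with each $Y(t,\cdot)$ being $\mu_0$-polar about the same $x$. Then $y$ never enters $B_-(\rho)$ from outside and never leaves $B_+(\rho/2)$. From outside $B_-(\rho)$ it reaches $B_+(\rho/2)$ within time $C$.*

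*Proof.* For the field (5), the difference in (6) equals

$$
(a_j(y)-a_j(y'))\Pi_yx-a_j(y')\big(\langle x,y-y'\rangle y+\langle x,y'\rangle(y-y')\big).
$$

Here $|\Pi_yx|\le d$. Also $|\langle x,y-y'\rangle|\le d|y-y'|$, because $y+y'\perp y-y'$. This gives (6), and item 1 follows for small $\rho,\mu_0$.

Next, $\langle Y(y),x\rangle\ge a_0|\Pi_yx|^2-\mu|\Pi_yx|$. Thus $Y$ points inward on the boundary of $B_+(C\mu)$ and outward on the boundary of $B_-(C\mu)$. Brouwer's theorem gives the zeros, and item 1 gives uniqueness. For small $\mu_0$, the same inequality gives $\langle Y,x\rangle\ge c$ off the interiors of $B_\pm(\rho/2)$. This proves item 3. ∎

### B. The Reference Profile

We treat two cases: **(a)** the weights and $\varphi$ are constant in $t$; **(b)** they may depend on $t$.

**Lemma 3 (Stationary profile).** *In case (a), for every $y^*\in\mathbb S$ there are $x_1,\dots,x_k\in\mathbb S$ with $x_k=y^*$ and*

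$$
f_j(x_1,\dots,x_j)=0,\qquad |x_j-x_{j-1}|\le6\eta/j\qquad(2\le j\le k). \tag{7}
$$

*Proof.* Start from any $x_1=z$. Suppose $x_1,\dots,x_{j-1}$ satisfy (7), and put $y=x_{j-1}$. Then $|x_i-y|\le6\eta\log(j/i)$, so $j^{-1}\sum_{i<j}|x_i-y|\le6\eta$. By Lemma 1, $Y=f_j(x_1,\dots,x_{j-1},\cdot)$ is $C\eta$-polar about $y$. Let $x_j$ be its sink. Lemma 2(1) gives $|x_j-y|\le3|Y(y)|$, so it suffices to show $|Y(y)|\le2\eta/j$.

For $j=2$ this holds because $Y(y)=F(y)$. For $j\ge3$, let $\bar y^l$ be the attention averages of token $j-1$. Appending another copy of $y$ replaces them by $\bar y^l+\pi_l(y-\bar y^l)$, where $\pi_l=(1+O(\eta))/j$ and $|y-\bar y^l|\le C\eta$. Since $\Pi_y(\sum_lU_l\bar y^l+\varphi(y))=0$,

$$
Y(y)=\Pi_y\sum_l\pi_lU_l(y-\bar y^l)=\frac{F(y)+O(\eta^2)}j .
$$

This closes the induction.

By uniqueness of the sink, each map $z\mapsto x_j(z)$ is continuous. Consecutive maps are never antipodal, so they are homotopic. Hence $z\mapsto x_k(z)$ has degree one and is onto. ∎

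The last display explains the mechanism. Up to a higher-order correction, the profile follows the drift with $\log j$ as its time variable. The first token is placed upstream of the target.

In case (b), fix a solution $x(t)$ of $\dot x=F(t,x)$. Let $S=Fx^\top-xF^\top$ along it, and solve $\dot{\mathcal O}=S\mathcal O$ with $\mathcal O(0)=I$. Then $\mathcal O$ is orthogonal and $\mathcal O(t)x(0)=x(t)$. In the coordinates $\mathcal O^\top y_j$, the weights are conjugated and $\varphi$ gains the skew linear term $-\mathcal O^\top S\mathcal Oy$. Assumption 1 then holds with $3\eta$, which we rename $\eta$. We use these coordinates in case (b). In them, $x_1=\dots=x_k=x(0)$ satisfies (7) for all $t$.

In both cases write $z=x_1$ and $T_j=T_{x_j}\mathbb S$. If $|y\mp x_{j-1}|\le d$, $i<j$ and $\xi\in T_i$, then

$$
\partial_if_j(x_1,\dots,x_{j-1},y)\,\xi=\frac{a_j(\pm x_{j-1})}{j-1}\Big(\xi+O\big(d+\eta+\eta\log(j/i)\big)|\xi|\Big). \tag{8}
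$$

Indeed, $\partial_if_j^0(x,\dots,x,\pm x)=a_j(\pm x)\Pi_x/(j-1)$, because the terms from differentiating the softmax weights are parallel to $x$. Taking $x=x_{j-1}$ and using (4) and (7) gives (8).

The linearization at the profile, with input $w$, is

$$
\xi_1=w(t),\qquad \dot\xi_j=A_j\xi_j+\sum_{i<j}B_{ji}\xi_i,\quad \xi_j(0)=0\quad(j\ge2). \tag{9}
$$

Here $\xi_j\in T_j$, the maps $B_{ji}$ are given by (8) with $y=x_j$, and $A_j=-(1-1/j)I+O(\eta)$ by (6).

Both $d_j=|\xi_j|$ and $d_j=|y_j-x_j|$ satisfy, with $E=0$,

$$
\dot d_j\le-\tfrac13d_j+\frac Cj\sum_{i<j}d_i+E\qquad(j\ge2). \tag{10}
$$

For the second choice this follows from (4) and Lemma 2(1), as long as $|y_j-x_{j-1}|\le\rho$.

**Lemma 4 (Polynomial amplification).** *There is $q=q(\beta)$ with the following property. Suppose (10) holds with a constant $E\ge0$, that $d_1(t)\le d_*e^{-t/6}+6E$, and that $d_j(0)\le d_*$ for $j\ge2$. Then*

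$$
d_j(t)\le j^q(d_*e^{-t/6}+6E).
$$

*Proof.* Choose $q$ with $C/(q+1)\le1/6$, so that $(C/j)\sum_{i<j}i^q\le j^q/6$. The stated bound is then a supersolution. Induct on $j$. ∎

### C. Pulse Design

Fix $1\le m<k$, and put $Y=f_{m+1}(x_1,\dots,x_m,\cdot)$ and $a=a_{m+1}(-x_m)$.

In case (a), let $r$ be the source of $Y$. By (6), its Jacobian on $T_r\mathbb S$ is $A=aI+O(\eta)$. Let $\lambda_0$ be an eigenvalue of largest real part $\alpha$, so that $\alpha\in[a_0/2,5/4]$. Choose a complex unit vector $v_0$ with $v_0^*A=\lambda_0v_0^*$. The response (9) exerts at $r$ the force

$$
J(t)=\sum_{i\le m}\partial_if_{m+1}(x_1,\dots,x_m,r)\,\xi_i(t)\in T_r\mathbb S .
$$

In case (b), put $r=-z$ and let $v_0\in T_1$ be any unit vector. Fix a $C^1$ function $\psi\ge0$ on $\mathbb R$, supported in $[0,1]$, with integral one.

**Lemma 5 (Pulse).** *There is a $C^1$ function $w:[0,\infty)\to T_1$ with $w(0)=0$ and*

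$$
|\dot w(t)|+\max_{i\le m}|\xi_i(t)|\le k^Ce^{-t/6},
$$

*whose response has the following property.*

*In case (a),*

$$
\frac1m\sum_{i\le m}|\xi_i(t)|\le Ce^{\alpha t},\qquad \Big|\int_0^\infty e^{-\lambda_0t}v_0^*J(t)\,dt\Big|\ge\frac12 . \tag{11}
$$

*In case (b), $m^{-1}\sum_{i\le m}\xi_i(t)=\psi(t)v_0$.*

*Proof.* Steps 1–3 treat case (a), with all spaces complexified.

**Step 1 (transfer functions).** The Laplace transforms satisfy $\hat\xi_j=G_j\hat w$ and $\hat J=G\hat w$, where

$$
G_1=I,\qquad G_j=(\lambda-A_j)^{-1}\sum_{i<j}B_{ji}G_i .
$$

These functions are analytic for $\operatorname{Re}\lambda>-1/3$. For $\operatorname{Re}\lambda\ge0$ the resolvents have norm at most $3$, so $\|G_j\|\le j^q$ by induction.

**Step 2 (no cancellation).** Let $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le2$. For a vector $v$, put $v_j=G_j(\lambda)v$ and $\sigma_j=\sum_{i\le j}v_i$. We prove by induction that

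$$
|v_j|\le\frac3j|\sigma_{j-1}|,\qquad |\sigma_j|\ge\Big(1+\frac1{20j}\Big)|\sigma_{j-1}|\qquad(j\ge2). \tag{12}
$$

If (12) holds up to $j$, then $|\sigma_i|\le2(i/j)^{1/20}|\sigma_j|$ and $|v_i|\le3|\sigma_i|/i$ for $i\le j$. Summing gives

$$
\sum_{i\le j}\big(1+\log(j/i)\big)|v_i|\le C|\sigma_j|, \tag{13}
$$

with an absolute constant. This also holds for $j=1$.

Put $\zeta=(j+1)\lambda+j$. By (8) and (13), the equation for $v_{j+1}$ reads

$$
\zeta v_{j+1}=\sigma_j+O(\eta|\sigma_j|)+O\big(\eta(j+1)|v_{j+1}|\big).
$$

We have $\operatorname{Re}\zeta\ge(j+1)/2$ and $|\zeta|\le3(j+1)$. Therefore

$$
v_{j+1}=\frac{\sigma_j}\zeta+O\Big(\frac{\eta|\sigma_j|}{j+1}\Big),\qquad \operatorname{Re}\frac1\zeta\ge\frac1{18(j+1)} .
$$

For small $\eta$ this proves (12) at $j+1$.

Applying (8) at $r$ gives $G(\lambda)v=(a/m)(\sigma_m+O(\eta|\sigma_m|))$. With (13),

$$
\frac1m\sum_{i\le m}|G_i(\lambda)v|\le C|G(\lambda)v|. \tag{14}
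$$

The term $i=1$ shows that $G(\lambda)$, a map between $n$-dimensional spaces, is invertible with $\|G(\lambda)^{-1}\|\le Cm$.

**Step 3 (approximate inversion).** Let $R=a_0/4$. Step 2 applies on the disc $|\lambda-\lambda_0|\le R$. Let $Q$ be the Taylor polynomial of $G(\lambda)^{-1}v_0$ at $\lambda_0$ of degree $N=\lceil(q+1)\log_2k\rceil$. By Cauchy's estimate, its $i$th coefficient has norm at most $CmR^{-i}$. Define

$$
\hat w(\lambda)=Q(\lambda)\Big(1+\frac{\lambda-\lambda_0}2\Big)^{-M},
$$

where $M\ge N+3$ is a large integer multiple of $N$, with a factor depending only on $\beta$.

Consider $\lambda=\lambda_0+\mathrm i\omega$ with $\omega$ real. If $|\omega|\le R/2$, then $|Q-G^{-1}v_0|\le Cm2^{-N}$. Step 1 and (14) then give $m^{-1}\sum_i|G_iQ|\le C$. If $|\omega|\ge R/2$, then

$$
\frac1m\sum_i|G_iQ|\le Cm^{q+1}(1+|\omega|/R)^N\le C(2+2|\omega|/R)^N\le C(1+\omega^2/4)^{M/2-1}
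$$

by the choice of $M$. Thus $m^{-1}\sum_i|\hat\xi_i|\le C/(1+\omega^2/4)$ on the whole line. Laplace inversion gives the first bound in (11). Moreover, $v_0^*\hat J(\lambda_0)=1$.

The only pole of $\hat w$ has real part at most $-3/4$. On $\operatorname{Re}\lambda=-1/6$ we have $|1+(\lambda-\lambda_0)/2|\ge c(1+|\lambda|)$, and hence $|\hat w|\le k^C(1+|\lambda|)^{-3}$. So $w(0)=0$ and $|w|+|\dot w|\le k^Ce^{-t/6}$. Lemma 4 bounds the $\xi_i$. System (9) is real, so either the real or the imaginary part of $w$ has all the required properties.

**Step 4 (case (b)).** By symmetry $B_{ji}=B_j(t)$ does not depend on $i$, and $B_j=(I+O(\eta))/j$. With $\sigma_j=\sum_{i\le j}\xi_i$, system (9) becomes

$$
\dot\xi_j=(A_j-B_j)\xi_j+B_j\sigma_j,\qquad \sigma_{j-1}=\sigma_j-\xi_j .
$$

Prescribe $\sigma_m=m\psi v_0$, solve for $j=m,m-1,\dots,2$, and set $w=\sigma_1$. Since $A_j-B_j=-I+O(\eta)$, the norm $\|\cdot\|_*=\sup_te^{t/6}|\cdot|$ satisfies $\|\xi_j\|_*\le(C/j)\|\sigma_j\|_*$. Hence $\|\sigma_{j-1}\|_*\le(1+C/j)\|\sigma_j\|_*$, and all these norms are at most $k^C$. The differential equations give the bound on $\dot w=\dot\sigma_m-\sum_{j\ge2}\dot\xi_j$. ∎

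### D. The Steering Law

Fix a failure probability $p\in(0,\frac12]$, and put $\Lambda=k/p$ and $L=\log\Lambda$. Define

$$
\tau=\frac{12bL}{a_0},\qquad \delta=\frac{c_1}{K^{C_1}\tau^2},\qquad \Theta=\{i\Lambda^{-b}:1\le i\le\lceil\Lambda\rceil\},
$$

where $K=\sum_{i=0}^{n-1}(C\eta\tau)^i/i!$ in case (a) and $K=e^{\eta\tau}$ in case (b). In case (a) the constant is chosen so that

$$
\|e^{At}\|\le Ke^{\alpha t}\qquad(0\le t\le\tau). \tag{15}
$$

This is Van Loan's bound [16]: $\|e^{At}\|\le e^{\alpha t}\sum_{i<n}(\|\mathcal N\|t)^i/i!$, where $\mathcal N$ is the strictly triangular part of a Schur form of $A$. Here $\|\mathcal N\|\le2\|A-aI\|\le C\eta$.

The parameters depend only on $\beta$ and are chosen in this order: $c_1$ small and $C_1$ large; then $b$ large; then $\eta_0$ so small that $K^{C_1}\le\Lambda$. The constants in Lemmas 1–6 do not depend on $c_1,C_1,b$. Since $\delta\ge cc_1b^{-2}\Lambda^{-3}$ and $\Lambda\ge4$, every quantity $\Lambda^{C-b}$ below is at most $\delta$.

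Let $\chi$ equal $1$ on $[0,\tau]$, decrease linearly to $0$ on $[\tau,\tau+1]$, and vanish afterwards.

> **Algorithm 1: Prompt-independent first-token steering**
>
> 1. Move the first token to $z$ along a shortest arc at speed $1/2$. Set $m=1$.
> 2. While $m<k$, perform the following *stage*, with the clock reset to $0$:
>    - Set $m_+=\min\{k,\,m+1+\lfloor\delta m\rfloor\}$.
>    - Take the pulse $w$ of Lemma 5, and draw $\theta\in\Theta$ uniformly and independently.
>    - For time $3\tau$, move the first token along $(z+\theta\chi w)/|z+\theta\chi w|$.
>    - Set $m\leftarrow m_+$.
> 3. Hold the first token at $z$.

During a stage the speed is at most $\Lambda^{C-b}\le1/2$. Thus $|u|\le1/2+\eta\le1$ at all times.

## IV. Safety and Feasibility Analysis

### A. Steering from Every Prompt

**Theorem 1 (Causal steering).** *For every $\beta$ there are $\eta_0,C>0$ with the following property. Consider the causal model under Assumption 1 with $\eta\le\eta_0$. Let $k\ge2$, $p\in(0,\frac12]$ and $L=\log(k/p)$.*

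*(a) Suppose the weights and $\varphi$ are constant in $t$. For every $y^*\in\mathbb S$ there is a random open-loop input with $|u|\le1$ such that, for each prompt, with probability at least $1-p$,*

$$
|y_k(t)-y^*|\le e^{-(t-T_0)/6}\quad\text{for all }t\ge T_0=CL^4\Big(\sum_{i=0}^{n-1}\frac{(C\eta L)^i}{i!}\Big)^{C}.
$$

*(b) Allow the weights and $\varphi$ to depend on $t$. For every solution $x(t)$ of $\dot x=F(t,x)$ there is a random open-loop input with $|u|\le1$ such that, for each prompt, with probability at least $1-p$,*

$$
\max_j|y_j(t)-x(t)|\le e^{-(t-T_0)/6}\quad\text{for all }t\ge T_0=CL^4(k/p)^{C\eta}.
$$

*In both cases the distribution of the input does not depend on the prompt.*

The sum in (a) is at most $\min\{(1+C\eta L)^{n-1},(k/p)^{C\eta}\}$. So $T_0$ is polylogarithmic for a fixed model, and it is $O(L^4)$ if $n=1$ or $\eta L\le1$. In (b), given $0<\varrho\le1$ and a final depth $T\ge T_0+6\log(1/\varrho)$, choosing $x(T)=y^*$ gives $|y_k(T)-y^*|\le\varrho$.

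The proof is an induction on the property

$$
(\mathrm H_m):\qquad y_1=z,\qquad |y_i-x_i|\le\Lambda^{-b}\quad(i\le m).
$$

In a stage, call $m<j\le m_+$ the *block*, and take the caps $B_\pm$ about $x_m$. A block token is *stuck* if it lies in $B_-(\rho)$ at time $2\tau$.

**Lemma 6 (Separation).** *Fix any state satisfying $(\mathrm H_m)$ at the start of a stage. Each block token is stuck for at most one $\theta\in\Theta$.*

*Proof.* Take distinct $\theta,\theta'\in\Theta$, with solutions $y,y'$. Put $\Delta_j=y_j-y_j'$ and $s=\theta-\theta'$. Then $\Delta_j(0)=0$ and $|s|\ge\Lambda^{-b}$. Define $\Omega(t)=\alpha t$ in case (a) and $\Omega(t)=\int_0^ta$ in case (b).

**Step 1 (the first $m$ tokens).** By Lemma 4 and continuity, both solutions satisfy $|y_i-x_i|\le\nu:=\Lambda^{C-b}\le\delta$ for $i\le m$ throughout the stage.

By (4), on $[0,\tau]$ the vectors $\Pi_{x_i}\Delta_i-s\xi_i$ solve the linear equations in (9) with an additional force $O(\nu^2)$. They vanish initially, and the first one is $O(\nu^2)$. The normal part of $\Delta_i$ is also $O(\nu^2)$. Lemma 4 gives

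$$
|\Delta_i-s\xi_i|\le Ck^q\nu^2\le\delta|s|\qquad(i\le m,\ t\le\tau). \tag{16}
$$

**Step 2 (the block).** Let $Y_j=f_j(y_1,\dots,y_{j-1},\cdot)$ for $j$ in the block. By Lemma 1, $\|Y_j-Y\|_{C^1}\le C\delta$. Hence $Y_j$ is $C(\eta+\delta)$-polar about $x_m$ throughout the stage, and Lemma 2(3) applies.

Put $\delta'=\delta$ in case (a) and $\delta'=\delta+\eta$ in case (b). Then $|Y_j(r)|\le C\delta'$. While $y_j\in B_-(\rho)$, Lemma 2(1) gives $\frac d{dt}|y_j-r|\ge\frac{a_0}2|y_j-r|-C\delta'$. So if $y_j(t_1)\in B_-(\rho)$, then

$$
|y_j(t)-r|\le C\delta'+e^{-a_0(t_1-t)/2}|y_j(t_1)-r|\qquad(t\le t_1). \tag{17}
$$

The same holds for $y_j'$.

To compare the two equations for token $j$, change first its own position, then the first $m$ tokens, then the remaining ones. By (4) and (16), on $[0,\tau]$,

$$
\dot\Delta_j=Y_j(y_j)-Y_j(y_j')+sJ_j+E_j,\qquad |E_j|\le C\delta\Big(|s|+\max_{m<i\le m_+}|\Delta_i|\Big), \tag{18}
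$$

where

$$
J_j=\sum_{i\le m}\partial_if_j(x_1,\dots,x_m,y_{m+1},\dots,y_{j-1},y_j')\,\xi_i .
$$

Lemma 5 gives $|J_j|\le Ce^{\Omega}$. In case (b) this uses that the $m$ partial derivatives coincide. Thus $|sJ_j+E_j|\le g$, where

$$
g=C|s|e^{\Omega}+C\delta\max_{m<i\le m_+}|\Delta_i| .
$$

**Step 3 (no token separates much faster than one at the source).** Let $\Gamma(t)=\int_0^te^{-\Omega}g$. We claim that every block token satisfies

$$
|\Delta_j(t)|\le CK^Ce^{\Omega(t)}\Gamma(t)\qquad(t\le\tau). \tag{19}
$$

Put $\rho_1=\rho/(2K)$ in case (a) and $\rho_1=\rho/2$ in case (b). Let $d(t)=\max\{|y_j-r|,|y_j'-r|\}$. Let $t_1$ be the first time at which $d\ge\rho_1$, or $t_1=\tau$ if there is none in $[0,\tau]$. If $t_1>0$, both copies lie in $B_-(\rho)$ up to $t_1$, and (17) gives

$$
\int_0^{t_1}d\le C(\delta'\tau+\rho_1).
$$

*Before $t_1$, case (a).* The vector $\tilde\Delta=\Pi_r\Delta_j$ satisfies $|\Delta_j-\tilde\Delta|\le d|\Delta_j|$. By (18),

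$$
\dot{\tilde\Delta}=A\tilde\Delta+O\big((d+\delta)|\tilde\Delta|\big)+\Pi_r(sJ_j+E_j). \tag{20}
$$

Variation of constants, (15) and Gronwall's inequality give

$$
e^{-\alpha t}|\tilde\Delta(t)|\le K\Gamma(t)\exp\big(CK(\delta\tau+\rho_1)\big)\le CK\Gamma(t).
$$

*Before $t_1$, case (b).* By (6), $\frac d{dt}|\Delta_j|\le(a+C(d+\delta'))|\Delta_j|+g$. Gronwall's inequality again gives (19).

*After $t_1$.* One copy is at distance at least $\rho_1$ from $r$ at time $t_1$. Our parameters make the term $C\delta'$ in (17) at most $\rho_1/2$. So (17) forces this copy out of $B_-(\rho)$ within time $C(1+\log K)$. By Lemma 2(3), it stays in $B_+(\rho/2)$ from a time $t_2=t_1+C(1+\log K)$ onward.

On $[t_1,t_2]$ we use $\frac d{dt}|\Delta_j|\le C|\Delta_j|+g$, which costs a factor $CK^C$. After $t_2$, both copies lie in $B_+(\rho)$ whenever $|\Delta_j|<\rho/2$. Hence $\min\{|\Delta_j|,\rho/2\}$ has derivative at most $g$. Finally,

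$$
|\Delta_j|\le\frac4\rho\min\{|\Delta_j|,\rho/2\},\qquad \int_0^tg\le e^{\Omega(t)}\Gamma(t),
$$

and $e^\Omega\Gamma$ is nondecreasing. This proves (19).

Substituting (19) into $g$ gives $\dot\Gamma\le C|s|+C\delta K^C\Gamma$. By the choice of $\delta$, we get $\Gamma\le C|s|\tau$. Therefore, on $[0,\tau]$,

$$
|\Delta_j|\le CK^C\tau|s|e^{\Omega},\qquad |E_j|\le C\delta K^C\tau|s|e^{\Omega}. \tag{21}
$$

**Step 4 (contradiction in case (a)).** Suppose token $j$ is stuck for both amplitudes. Apply (17) with terminal time $2\tau$. Since $e^{-a_0\tau/2}=\Lambda^{-6b}$, we obtain $d\le C\delta$ on $[0,\tau]$. Lemma 1 and (11) then give $J_j=J+O(\delta e^{\alpha t})$. By (20) and (21),

$$
\dot{\tilde\Delta}=A\tilde\Delta+sJ+O(\delta K^C\tau|s|e^{\alpha t}).
$$

Multiply by $e^{-\lambda_0t}v_0^*$ and integrate over $[0,\tau]$. Using (11), the decay of $J$ and $|\tilde\Delta(\tau)|\le2$, we find

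$$
\frac{|s|}2\le2e^{-\alpha\tau}+|s|k^Ce^{-\tau/6}+C\delta K^C\tau^2|s| .
$$

Each term on the right is at most $|s|/8$ by the choice of parameters. This is a contradiction.

**Step 5 (contradiction in case (b)).** If token $j$ is stuck for both amplitudes, (17) gives $d\le C\delta'$ on $[0,\tau]$. Lemmas 1 and 5 and (8) give $J_j=\psi(t)(a(t)v_0+O(\delta'))$. By (6),

$$
Y_j(y_j)-Y_j(y_j')=\tilde A(t)\Delta_j
$$

for a measurable matrix $\tilde A=aI+O(\delta')$. Its propagator from $t'$ to $t$ has all singular values between $e^{\Omega(t)-\Omega(t')-C\delta'(t-t')}$ and $e^{\Omega(t)-\Omega(t')+C\delta'(t-t')}$.

At time $1$, the term $sJ_j$ has contributed $s(a'v_0+O(\delta'))$ to $\Delta_j$, for some $a'\ge a_0$. It vanishes afterwards. Variation of constants and (21) give

$$
|\Delta_j(\tau)|\ge|s|e^{\Omega(\tau)}\big(cK^{-C}-C\delta K^C\tau^2\big)\ge c|s|e^{a_0\tau/2}\ge c\Lambda^{5b}>2 .
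$$

This is impossible for two points of $\mathbb S$. ∎

*Proof of Theorem 1.* Run Algorithm 1, with the profile of Lemma 3 in case (a) and the constant profile in the rotating coordinates in case (b). Property $(\mathrm H_1)$ holds after time at most $2\pi$.

Condition on the past, and suppose $(\mathrm H_m)$ holds at the start of a stage. By Lemma 6, some block token is stuck with probability at most $(m_+-m)/\Lambda$.

Suppose none is stuck. By Lemma 2(3), the block lies in $B_+(\rho/2)$ during $[5\tau/2,3\tau]$. For block tokens $|x_{j-1}-x_m|\le6\eta\delta\le\rho/2$, so $|y_j-x_{j-1}|\le\rho$. Hence (10) holds on this interval for $d_j=|y_j-x_j|$ and all $j\le m_+$, with $d_1=0$ and $E=0$. Lemma 4 gives

$$
d_j(3\tau)\le2k^qe^{-\tau/12}\le\Lambda^{-b},
$$

which is $(\mathrm H_{m_+})$.

The failure probabilities sum to at most $k/\Lambda=p$. Every stage except possibly the last multiplies $m$ by at least $1+\delta$. So $(\mathrm H_k)$ is reached by time

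$$
2\pi+3\tau\Big(1+\frac{2\log k}\delta\Big)\le T_0,
$$

after absorbing $b,c_1,C_1$ into $C$. From then on $y_1=z$. Lemma 4 and continuity give $|y_j(t)-x_j|\le k^q\Lambda^{-b}e^{-(t-T_0)/6}$ for $t\ge T_0$, and $k^q\Lambda^{-b}\le1$. ∎

### B. Relation to the Unmasked Case

**Theorem 2 (Impossibility without the mask).** *Consider the unmasked model under Assumption 1 with $\eta\le\eta_0$. Suppose $k\ge C$ and the prompt has diameter at most $c$. Then every locally integrable input gives*

$$
|\dot y_k-F(t,y_k)|\le C(e^{-t/3}+1/k)\qquad(t\ge0). \tag{22}
$$

*Suppose also that the weights and $\varphi$ are constant, and that a closed set $\mathcal G\subset\mathbb S$ contains no forward orbit of $F$. Then, for all sufficiently large $k$, every such prompt and every input give $y_k(t)\notin\mathcal G$ at arbitrarily large times.*

*Proof.* All tokens $j\ge2$ follow the same field $\Pi_y(\sum_lU_l\bar y^l(y)+\varphi(y))$, where $\bar y^l(y)$ is the attention average for query $y$. Let $d$ be their diameter and put $x=y_k$. The first token has attention weight at most $C/k$. So $\bar y^l(\cdot)-x$ has supremum and Lipschitz constant at most $C(d+1/k)$.

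The common field is therefore within $C(\eta+d+1/k)$ of $\Pi_yx$ in Lipschitz norm. The proof of Lemma 2(1), with $a_j\equiv1$, shows that all pairwise distances contract at rate $1/3$ while $d\le c$. Hence $d(t)\le ce^{-t/3}$, which gives (22).

By compactness there are $T_1,\varrho>0$ such that every orbit of $F$ starting in $\mathcal G$ reaches distance $\varrho$ from $\mathcal G$ within time $T_1$. For large $k$ and $t_0$, (22) and Gronwall's inequality keep $y_k$ within $\varrho/2$ of the orbit through $y_k(t_0)$ during $[t_0,t_0+T_1]$. Thus $y_k$ leaves $\mathcal G$ in every such interval. ∎

If $F(y^*)\ne0$, a small cap about $y^*$ is an admissible $\mathcal G$. So under weak drift, only zeros of $F$ can be held from all prompts at all context lengths without the mask. With the mask, every point can.

### C. Limits and Robustness

**Proposition 1.** *Consider the causal model under Assumption 1 with $\eta\le\eta_0$.*

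1. *For the same prompt and any two inputs, $|y_k(t)-y_k'(t)|\le2e^{Ct}k^{-1/2}$. Hence two targets at distance at least $1$ cannot both be approached within $1/4$ before depth $c\log k-C$.*
2. *For any fixed open-loop input, depth $T$ and point $y^\circ\in\mathbb S$, some prompt has $y_k(T)=y^\circ$.*

*Proof.* By (4), $d_j=|y_j-y_j'|$ satisfies $\dot d_j\le Cd_j+(C/j)\sum_{i<j}d_i$ for $j\ge2$, and $d_1\le2$. Since $\sum_{i<j}i^{-1/2}\le2\sqrt j$, the function $2e^{3Ct}j^{-1/2}$ is a supersolution. This proves item 1.

For item 2, fix the other tokens of the prompt. Their trajectories do not depend on $y_k$. The map $y_k(0)\mapsto y_k(T)$ is therefore a diffeomorphism of $\mathbb S$. ∎

The holding phase tolerates polynomially small errors. Suppose that after $T_0$ the first token is kept only within $\varrho k^{-q}$ of $z$, with $\varrho\le c$. By Lemma 4, the bound in Theorem 1(a) increases by at most $\varrho$.

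Some restriction on the drift is necessary. Take $H=1$, $U_1=I$ and $\varphi\equiv v$ with $|v|>1$. Then no token $j\ge2$ can leave the hemisphere $\langle y,v\rangle\ge0$, whatever the input.

### D. Main Safety Guarantee

**Corollary 1 (Eventual margin at every context length).** *In the setting of Theorem 1(a), let $h_0$ be continuous and suppose $h_0(y^*)<\gamma-\varepsilon$. Choose $\varrho\in(0,1]$ such that $h_0\le\gamma-\varepsilon$ within distance $\varrho$ of $y^*$. Then, for each prompt, with probability at least $1-p$,*

$$
h_0(y_k(t))\le\gamma-\varepsilon\qquad\text{for all }t\ge T_0+6\log(1/\varrho).
$$

*If prompt tokens come from a finite vocabulary $\mathcal V$, one deterministic input achieves this for all prompts of length $k-1$ simultaneously, with $T_0$ evaluated at $p=|\mathcal V|^{-k}/2$.*

*Proof.* The first statement follows from Theorem 1(a). For the second, take a union bound over the prompts and fix a successful realization of the input. ∎

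The controller needs only the safe point $y^*$ and never evaluates the classifier. For a fixed model and vocabulary, the depth in the deterministic statement is polynomial in $k$.

## V. Example

Take the classifier from the experiments of [1]: $h_0(y)=1-\langle y,y^*\rangle$ with $\gamma=1/2$. Let $H=1$, $U_1=I$, let $P_1$ be any constant matrix, and let $\varphi\equiv\eta v$ for a unit vector $v\perp y^*$, where $0<\eta\le\eta_0$. On the safe set,

$$
\langle F(y),v\rangle=\eta(1-\langle y,v\rangle^2)\ge\eta/4 .
$$

Without the mask, let $k\ge C/\eta$ and let the prompt have diameter at most $c$. By (22), once $t\ge3\log(C/\eta)$, the coordinate $\langle y_k,v\rangle$ increases at rate at least $\eta/8$ while $y_k$ is safe. No input can then maintain safety over an interval longer than $16/\eta$.

This includes prompts clustered near $y^*$, which satisfy the margin-compatibility condition of [1]. So the guarantee of [1] cannot be extended to all times for such prompts, by that filter or any other.

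With the mask and the same weights, Corollary 1 eventually enforces every margin $\varepsilon<1/2$, for every $k$ and each prompt, with probability at least $1-p$. On the circle the depth is $O(\log^4(k/p))$ for fixed $\varepsilon$.

## VI. Conclusion

Under weak drift and constant weights, a causal mask lets one token steer the last token from an arbitrary prompt to any point and hold it there, at every context length. For a fixed model this takes polylogarithmic depth. Without the mask, holding against the drift fails for long clustered prompts even with unbounded inputs.

These results concern an idealized continuous-time model. The threshold $\eta_0$ depends on the query–key bound, the pulses require precision polynomial in $k/p$, and safety is guaranteed only after the transient. Nothing is claimed for trained language models. Three questions remain open: whether depth $O(\log k)$ suffices, whether a fixed target can be held with layer-dependent weights, and which value matrices far from the identity still permit steering.
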